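\documentclass[12pt]{amsart}
\usepackage[a4paper,hmargin=2cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,times,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\lit}{\lambda_{\mathrm{IT}}}
\newcommand{\bD}{\bm{\Delta}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title[Extremal Noise Profiles]{Extremal Noise Profiles for the Inhomogeneous Spiked Wigner Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the spiked Wigner model with block-constant noise, the spectral method of Pak, Ko and Krzakala finds the signal once the signal-to-noise ratio exceeds one. We determine how far an unrestricted estimator can improve on this threshold, across all noise profiles. Let $\lambda_0$ be the information-theoretic threshold of the prior under homogeneous noise. The thresholds of profiles with $q$ blocks fill an interval that starts at $\lambda_0$. Its other endpoint is given by the recursion $\ell_1=\lambda_0$, $\ell_{q+1}(\ell_{q+1}-\ell_q)=\lambda_0(1-\ell_q)$, exactly for every two-point prior and up to a factor $1+\lambda_0$ for every bounded prior. If $\lambda_0\le 1/3$, no profile with variances bounded above and below closes the gap between the two thresholds. For a sparse prior of small density $\rho$ and variances within a ratio $\kappa$ of each other, the narrowest gap decays as $\kappa^{-(2+o(1))\rho\log(1/\rho)}$. In the other direction, we show that some priors have a gap under homogeneous noise and none under a two-block profile.
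\end{abstract}

\maketitle

\section{Introduction}

Spiked matrix models are a standard setting in which to compare efficient and optimal estimation. Under homogeneous noise the comparison is well understood \cite{BDMKZ,LM}. Spectral methods work above a signal-to-noise ratio (SNR) of one, and the Bayes estimator works above a threshold $\lambda_0\le1$ that depends on the prior. For sparse or strongly skewed priors $\lambda_0$ is much smaller than one, and the region in between is believed to be computationally hard.

We ask what becomes of this region when the noise is inhomogeneous. Split $[N]$ into $q$ groups whose proportions converge to $c_1,\dots,c_q>0$, and write $g(i)$ for the group of $i$. A symmetric matrix $\tilde\bD\in(0,\infty)^{q\times q}$ defines the variance profile $\Delta_{ij}=\tilde\Delta_{g(i)g(j)}$. The data are
\begin{equation}\label{eq:model}
\bm Y=\frac{1}{\sqrt N}\,\bm x^\star(\bm x^\star)^\trans+\bm A\odot\sqrt{\bD},
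\end{equation}
where $\bm x^\star$ has independent coordinates of law $\mathbb P_0$ and $\bm A$ is a GOE matrix with unit off-diagonal variance. Products, roots and inverses of profiles are taken entrywise. For a centered prior of unit variance, the SNR is
\begin{equation}\label{eq:snr}
\lambda(\bD)=\|K\|,\qquad K_{ab}=\frac{\sqrt{c_ac_b}}{\tilde\Delta_{ab}},
\end{equation}
with $\|\cdot\|$ the operator norm. Pak, Ko and Krzakala \cite{PKK} derived an approximate message passing (AMP) algorithm and a spectral method for \eqref{eq:model}, both with a transition at $\lambda(\bD)=1$ for every profile. They pointed out that the Bayes estimator can succeed earlier, and conjectured that doing so is hard.

The information-theoretic threshold $\lit(\bD)$, unlike the spectral one, depends on the shape of the profile. The interval $(\lit(\bD),1)$ is all the room there is to improve on the threshold of \cite{PKK}. We find how large and how small it can be. \textbf{Our results are as follows}:
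\begin{itemize}[wide=1pt,topsep=2pt]
\item We determine the range of $\lit$ over all profiles with $q$ blocks, exactly for a class of priors that includes all two-point priors, and up to a factor $1+\lambda_0$ in general. Homogeneous noise has the widest gap. The narrowest gap is given by an explicit recursion, which shows that order $1/\lambda_0$ blocks are necessary and sufficient to make the spectral threshold optimal up to a constant factor.
\item We prove a lower bound on the gap that involves only the ratio of the largest to the smallest variance, and holds even without block structure. It is a power law, and a construction shows that its exponent is sharp in the sparse limit.
\item We show that inhomogeneity alone, with no side information, removes the gap entirely for some priors that have one under homogeneous noise.
\end{itemize}

\paragraph{\textbf{Related work}}
The limiting mutual information of \eqref{eq:model} was computed by Behne and Reeves \cite{BR}, building on \cite{Reeves}, and by Guionnet, Ko, Krzakala and Zdeborov\'a \cite{GKKZ} when $1/\tilde\bD$ is positive semidefinite. The formula of \cite{BR} is our starting point. The spectral transition conjectured in \cite{PKK} was proved in \cite{MKK,BCSvH}.

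The closest result on the location of $\lit$ is \cite[Lemma 2.15]{GKKZ}, which gives $1/(9B^6)\le\lit\le1$ for symmetric priors on $[-B,B]$ and positive semidefinite $1/\tilde\bD$. That paper observes numerically that the threshold of a sparse prior varies with the profile, and leaves a rigorous study of this dependence open. De and Kunisky \cite{DK} prove that low-degree polynomials cannot detect the spike below SNR one, and that no test can under a subgaussian moment condition on the prior. They also sketch why a gap persists, for a given bounded profile, when the prior is sparse enough. Here the prior is fixed first and the profile is then chosen as favorably as possible. In this order, the natural comparison with homogeneous noise gives only $\lit\le\kappa\lambda_0$ for variances within a ratio $\kappa$, which is empty once $\kappa\ge1/\lambda_0$.

Using inhomogeneity to shrink a hard phase is an idea from coding theory. Spatial coupling does so in rank-one estimation when a seed of the signal is revealed \cite{BDMKZ}. Our constructions have no seed, and are closer in spirit to irregular degree distributions \cite{LMSS} and to the exponential power allocation of sparse regression codes \cite{VTB}. The asymptotics of $\lambda_0$ for sparse priors are known \cite{BMVVX,BMR}, and we rederive them in the form that we need.

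\section{Main results}

\begin{assumption}\label{ass:prior}
Throughout, $\mathbb P_0$ has mean zero, variance one, and support in $[-B,B]$.
\end{assumption}

We say that weak recovery is \emph{possible} if $N^{-2}\,\E\|\E[\bm x^\star(\bm x^\star)^\trans\mid\bm Y]\|_F^2$ stays bounded away from zero as $N\to\infty$, and \emph{impossible} if it tends to zero. Along the family of profiles $\bD/t$, $t>0$, weak recovery is impossible below a certain SNR and possible above it (Lemma~\ref{lem:var}). This SNR is $\lit(\bD)$, and $\lambda_0$ is its value for a constant profile.

\paragraph{\textbf{The number of blocks}}
Let $\Lambda_q$ be the supremum of $\lit(\bD)$ over all proportions and all variances with $q$ blocks. Define positive numbers $\ell_q$ by
\begin{equation}\label{eq:rec}
\ell_1=\lambda_0,\qquad \ell_{q+1}(\ell_{q+1}-\ell_q)=\lambda_0(1-\ell_q).
\end{equation}
If $\lambda_0<1$, this sequence is increasing and stays below one. The prior enters the state evolution of \cite{PKK} through the function
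\[
\psi(s)=\E\big[\E[x\mid\sqrt s\,x+Z]^2\big],
\]
where $x\sim\mathbb P_0$ and $Z$ is an independent standard Gaussian.

\begin{definition}
The prior is single-crossing if, for some $s_0\ge0$, we have $\psi(s)\ge s$ on $[0,s_0]$ and $\psi(s)\le s$ on $[s_0,\infty)$.
\end{definition}

\begin{theorem}[Range of the information-theoretic threshold]\label{thm:blocks}
Let $q\ge1$.
\begin{enumerate}[label=(\alph*)]
\item Every profile has $\lambda_0\le\lit(\bD)\le1$, and every value in $[\lambda_0,\Lambda_q)$ is the threshold of a profile with $q$ blocks.
\item For every prior,
\[
\ell_q\le\Lambda_q\le(1+\lambda_0)\,\ell_q .
\]
\item For every single-crossing prior, and in particular every two-point prior, $\Lambda_q=\ell_q$.
\item If the supremum is restricted to positive semidefinite $1/\tilde\bD$, then (b) and (c) hold with $1-(1-\lambda_0)^q$ in place of $\ell_q$.
\end{enumerate}
\end{theorem}

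Two-point priors describe two communities of proportions $p$ and $1-p$. They have $\lambda_0<1$ when $p(1-p)<1/6$ \cite{BDMKZ,LM}.

\begin{remark}[A universal limit]\label{rem:limit}
Put $\delta_k=\ell_{k+1}-\ell_k$. Then \eqref{eq:rec} reads $(1-\ell_{k+1})(1+\delta_k)=(1-\lambda_0)(1-\ell_k)$, so
\[
(1-\ell_q)\prod_{k<q}(1+\delta_k)=(1-\lambda_0)^q .
\]
Since $0\le\delta_k\le\sqrt{\lambda_0}$, the product is $\exp(\ell_q+O(\sqrt{\lambda_0}))$. Hence, along any sequence of priors and of $q$ with $\lambda_0\to0$ and $q\lambda_0\to\tau$, the threshold $\Lambda_q$ converges to the solution $\Lambda\in[0,1]$ of
\[
(1-\Lambda)\,e^{\Lambda}=e^{-\tau}.
\]
Also $\ell_{k+1}^2-\ell_k^2\le2\lambda_0$, so $\ell_q\le\sqrt{2q\lambda_0}$. Indefinite profiles behave very differently from those of \cite{GKKZ}: as $\lambda_0\to0$, two blocks give $\Lambda_2\sim\sqrt{\lambda_0}$, against $2\lambda_0$ in the positive semidefinite case.
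\end{remark}

\paragraph{\textbf{The range of the variances}}
The \emph{contrast} of a profile is $\max_{ij}\Delta_{ij}/\min_{ij}\Delta_{ij}$. Let $\bar\Lambda(\kappa)$ be the supremum of $\lit(\bD)$ over all profiles of contrast at most $\kappa$, with any number of blocks. For $\alpha\in(0,1)$ set
\[
\omega_\alpha=1-\lambda_0\,\frac{(1+\alpha)^2}{\alpha(2+\alpha)}-\frac{\alpha^2}{1-\alpha}.
\]
The sparse Rademacher prior of density $\rho$ is $(1-\rho)\delta_0+\frac\rho2(\delta_{1/\sqrt\rho}+\delta_{-1/\sqrt\rho})$. We write
\[
s_\rho=2\rho\log(1/\rho).
\]

\begin{theorem}[Narrowest gap at a given contrast]\label{thm:contrast}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For every prior, every $\alpha$ with $\omega_\alpha>0$ and every $\kappa\ge1$,
\[
1-\bar\Lambda(\kappa)\ge\omega_\alpha\,\kappa^{-\alpha}.
\]
In particular, if $\lambda_0\le1/3$, then $1-\bar\Lambda(\kappa)\ge\kappa^{-1/3}/14$.
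\item For every $\delta\in(0,1)$ there is $\rho_0>0$ such that the sparse Rademacher prior of density $\rho<\rho_0$ satisfies, for all $\kappa\ge1$,
\[
\frac\delta2\,\kappa^{-(1+\delta)s_\rho}\le1-\bar\Lambda(\kappa)\le5\,\kappa^{-(1-\delta)s_\rho}.
\]
\end{enumerate}
\end{theorem}

The bounds that do not involve $q$ extend to arbitrary variances.

\begin{corollary}[Profiles without blocks]\label{cor:general}
Let $\bD^{(N)}\in(0,\infty)^{N\times N}$ be symmetric matrices of contrast at most $\kappa$ with $\|1/\bD^{(N)}\|/N\to\lambda\in(0,\infty)$. Weak recovery is impossible if $\lambda<\lambda_0$. It is possible if $\lambda>1-\omega_\alpha\kappa^{-\alpha}$ for some $\alpha$ with $\omega_\alpha>0$.
\end{corollary}

\paragraph{\textbf{Closing the gap}}
The results above might suggest that $\lambda_0<1$ forces $\lit(\bD)<1$ for all profiles. This is false. In particular, the equality $\Lambda_q=\ell_q$ does not hold for all priors.

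\begin{theorem}[A gap closed by two blocks]\label{thm:close}
There are a sparse Rademacher prior with $\lambda_0<1$ and a profile with two blocks for which $\lit(\bD)=1$.
\end{theorem}

\paragraph{\textbf{Consequences for statistical-to-computational gaps}}
For the sparse Rademacher prior, $\lambda_0\sim2s_\rho$ as $\rho\to0$. Suppose we want the spectral threshold to be optimal within a fixed constant factor. By Remark~\ref{rem:limit}, this takes order $1/s_\rho$ blocks. It also takes a contrast $\exp(\Theta(1/s_\rho))$. Indeed, Theorem~\ref{thm:contrast}(b) shows that this is enough, while (a) gives $\bar\Lambda(\kappa)\to0$ whenever $s_\rho\log\kappa\to0$, on choosing $\alpha\to0$ with $\alpha/s_\rho\to\infty$ and $\alpha\log\kappa\to0$.

The bound is already strong at moderate sparsity. For $\rho=10^{-3}$, Lemma~\ref{lem:sparse} gives $\lambda_0\le0.0345$, and so $\omega_{0.026}>0.3$. Every profile with contrast at most $10^{18}$ therefore allows weak recovery at SNR $0.9$.

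Our theorems concern the distance between $\lit$ and the spectral threshold, and are unconditional. That this region is computationally hard remains the conjecture of \cite{PKK,GKKZ}, supported by \cite{DK}.

\section{Extremal profiles with \texorpdfstring{$q$}{q} blocks}

We first express $\lit$ through a nonlinear Rayleigh quotient, and then optimize this quotient over profiles.

\paragraph{\textbf{The scalar channel}}
For $s>0$ and $m\in(0,1]$, define
\[
\Phi(s)=2\int_0^s\psi,\qquad R(s)=\frac{\Phi(s)}{s^2},\qquad
\Gamma(m)=\sup_{s\ge0}\{2sm-\Phi(s)\},\qquad j(m)=\frac{\Gamma(m)}{m^2}.
\]
We set $\Phi(0)=\Gamma(0)=0$ and $R(0)=j(0)=1$. The value $\Gamma(1)$ may be infinite. By the I-MMSE relation,
\begin{equation}\label{eq:KL}
\tfrac14\Phi(s)=\tfrac s2-I(x;\sqrt s\,x+Z)=\mathrm{KL}(\sqrt s\,x+Z\,\|\,Z).
\end{equation}
Let $M_k$ be the $k$th central moment of the posterior law of $x$. By \cite[Proposition 9]{GWSV}, for $s\ge0$,
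\begin{equation}\label{eq:der}
\psi'=\E M_2^2,\quad \psi''=\E[M_3^2-2M_2^3],\quad
\psi'''=\E[M_4^2-6M_4M_2^2-12M_3^2M_2+15M_2^4].
\end{equation}
Comparison with the best linear estimator gives $s/(1+s)\le\psi(s)\le1$. Thus $\psi$ increases strictly from $0$ to $1$.

\begin{lemma}\label{lem:scalar}
With $D=2B^4$, we have
\[
R(s)\le\min\{1+Ds,\,2/s\},\qquad 1-Dm\le j(m)\le\frac1{1-m}.
\]
The function $j$ attains its minimum on $[0,1]$, and $\min j=1/\sup R$.
\end{lemma}

\begin{proof}
We have $|M_3|\le2BM_2$, $M_2\le B^2$ and $\E M_2\le1$, so $\psi''\le4B^4$. Together with $\psi(0)=0$, $\psi'(0)=1$ and $\psi\le1$, this gives the bounds on $R$. Taking $s=m$ in the definition of $\Gamma$ gives the lower bound on $j$. For $m<1$, the function $r\mapsto m-r/(1+r)$ is convex and decreasing, equals $m$ at zero and vanishes at $m/(1-m)$. Hence $\Gamma(m)\le2\int_0^\infty(m-r/(1+r))_+\,dr\le m^2/(1-m)$.

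These bounds make $j$ continuous at zero. It is lower semicontinuous elsewhere, so it attains its minimum. If $\Phi(s)\le rs^2$ for all $s$, then $\Gamma(m)\ge m^2/r$. Conversely, convexity of $\Phi$ gives $\Phi(s)=2sm-\Gamma(m)$ at $m=\psi(s)$, which is at most $s^2/\min j$.
\end{proof}

\paragraph{\textbf{A variational formula for the threshold}}
Let $S=1/\bD$, and let $F_N(S)$ be $1/N$ times the relative entropy of the law of $\bm Y$ with respect to that of $\bm A\odot\sqrt\bD$. To $m\in[0,1]^q$ we always associate the vector $u$ with $u_a=\sqrt{c_a}\,m_a$. Behne and Reeves \cite[Theorem 1]{BR} prove that, for every block profile and every prior with unit second moment and finite fourth moment,
\begin{equation}\label{eq:BR}
\lim_{N\to\infty}F_N(S)=F(K,c):=\frac14\max_{m\in[0,1]^q}\Big\{u^\trans Ku-\sum_a c_a\Gamma(m_a)\Big\}.
\end{equation}
No definiteness is required. To obtain this form, take their parameters to be $r=0$, $\lambda_{ab}=1/(2\tilde\Delta_{ab})$ and $q_a=c_am_a$, and use \eqref{eq:KL}. The symmetric part of their observation is a sufficient statistic, and is equivalent to \eqref{eq:model}.

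For any symmetric $K$ with nonnegative entries and any positive vector $c$, define
\begin{equation}\label{eq:N}
\cN(K,c)=\sup_{m\in[0,1]^q\setminus\{0\}}\frac{u^\trans Ku}{\sum_a j(m_a)u_a^2}.
\end{equation}
The denominator equals $\sum_ac_a\Gamma(m_a)$. The quotient does not change when $c$ is multiplied by a constant, so we need not normalize $c$ in our constructions.

\begin{lemma}\label{lem:var}
The threshold exists and equals $\lit(\bD)=\|K\|/\cN(K,c)$. In particular $\lambda_0=\min j=1/\sup R$. Moreover,
\begin{equation}\label{eq:lip}
\|K\|\le\cN(K,c)\le\frac{\|K\|}{\lambda_0},\qquad
|\cN(K,c)-\cN(K',c)|\le\frac{\|K-K'\|}{\lambda_0}.
\end{equation}
\end{lemma}

\begin{proof}
By the I-MMSE relation, the derivative of $F_N$ at $S$ in a symmetric direction $S'$ is
\begin{equation}\label{eq:immse}
\frac1{4N^2}\sum_{i,j}S'_{ij}\,\E\big[\E[x_i^\star x_j^\star\mid\bm Y]^2\big].
\end{equation}
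The expectations increase when the noise decreases. So $\phi(t)=F_N(tS)$ is convex, nonnegative and zero at $t=0$, which gives
\begin{equation}\label{eq:convex}
F_N(S)\le\phi'(1)\le\frac{F_N(tS)}{t-1}\qquad\text{for }t>1.
\end{equation}
The entries of $S$ are bounded above and below, so $\phi'(1)$ is comparable to the quantity that defines weak recovery. By \eqref{eq:BR}, $F(K,c)>0$ if $\cN(K,c)>1$, and $F(K,c)=0$ otherwise. Thus weak recovery is possible if $\cN>1$ and impossible if $\cN<1$. Since $\cN(tK,c)=t\cN(K,c)$, the formula for $\lit$ follows, and $q=1$ identifies $\lambda_0$.

For $\cN\ge\|K\|$, let $u\to0$ along a nonnegative top eigenvector of $K$. The other two inequalities follow from $j\ge\lambda_0$.
\end{proof}

If $\lambda_0=1$, every threshold equals one and Theorem~\ref{thm:blocks} is immediate. For the rest of this section let $\lambda_0<1$. Fix $m_*\in(0,1]$ with $j(m_*)=\lambda_0$, and put $\gamma=\sup_{[0,m_*]}j\ge1$.

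\begin{lemma}\label{lem:gamma}
We have $\gamma\le1+\lambda_0$. If the prior is single-crossing, then $\gamma=1$.
\end{lemma}

\begin{proof}
Let $0<m\le m_*$. Since $\Gamma$ is convex and vanishes at zero, $mj(m)\le m_*j(m_*)\le\lambda_0$. Lemma~\ref{lem:scalar} gives $(1-m)j(m)\le1$. Adding the two proves the first claim.

By Legendre duality, $\Gamma(m)-m^2=2\int_0^m(\psi^{-1}(r)-r)\,dr$. For a single-crossing prior, this function is first nonincreasing and then nondecreasing. It is zero at $0$ and negative at $m_*$, so it is nonpositive on $[0,m_*]$.
\end{proof}

\paragraph{\textbf{Removing one block at a time}}
The upper bound on $\Lambda_q$ rests on the following matrix inequality. Its hypothesis only constrains the largest coordinate of $m$. To use it, we eliminate the blocks in the order of a pivoted Cholesky factorization of the rescaled resolvent.

\begin{lemma}\label{lem:pivot}
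Let $M$ be a symmetric $q\times q$ matrix with nonnegative entries and $\|M\|<1$. Suppose that
\begin{equation}\label{eq:hyp}
u^\trans(I-M)u\ge(1-\lambda_0)u_a^2\qquad\text{whenever $u\ge0$ and $a$ maximizes $u_a/\sqrt{c_a}$.}
\end{equation}
Then $\|M\|\le\ell_q$ and $\det(I-M)\ge(1-\lambda_0)^q$.
\end{lemma}

\begin{proof}
We use induction on $q$. For $q=1$ the hypothesis says $M\le\lambda_0$. Let $q\ge2$. The matrix $G=(I-M)^{-1}=\sum_{n\ge0}M^n$ is positive definite and has nonnegative entries. Choose $a$ to maximize $G_{aa}/c_a$, and let $u$ be the $a$th column of $G$. For every $b$,
\[
\frac{u_b}{\sqrt{c_b}}\le\sqrt{\frac{G_{aa}G_{bb}}{c_b}}\le\frac{G_{aa}}{\sqrt{c_a}}=\frac{u_a}{\sqrt{c_a}}.
\]
So \eqref{eq:hyp} applies, and gives $G_{aa}\ge(1-\lambda_0)G_{aa}^2$.

Let $M'$ be $M$ with row and column $a$ removed, and let $h=(M_{ba})_{b\ne a}$. The matrix $M'$ inherits the hypotheses. Since $\det(I-M)=\det(I-M')/G_{aa}$, the determinant bound follows. By the Schur complement formula, the inequality $1/G_{aa}\ge1-\lambda_0$ also reads
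\begin{equation}\label{eq:schur}
M_{aa}+h^\trans(I-M')^{-1}h\le\lambda_0 .
\end{equation}
Write $\ell=\ell_{q-1}\ge\|M'\|$ and $y=\|M\|$. By Perron--Frobenius, $y$ is an eigenvalue of $M$. We may assume $\ell<y<1$, and then $y=M_{aa}+h^\trans(yI-M')^{-1}h$. Each eigenvalue $\nu$ of $M'$ satisfies
\[
1\le\frac{1-\nu}{y-\nu}\le\frac{1-\ell}{y-\ell}.
\]
Using $M_{aa}\ge0$ and \eqref{eq:schur}, we get $y\le\lambda_0(1-\ell)/(y-\ell)$. By \eqref{eq:rec}, this means $y\le\ell_q$.
\end{proof}

\paragraph{\textbf{Adding one block at a time}}
For the matching construction we give the blocks widely separated sizes. Then only one block at a time can benefit from the non-Gaussian nature of the prior.

\begin{lemma}\label{lem:scales}
Let $K\ne0$ be symmetric with nonnegative entries. Suppose that, for every $a\in[q]$,
\begin{equation}\label{eq:nested}
z^\trans Kz\le\sum_{b<a}z_b^2+\lambda_0z_a^2\qquad\text{for all $z$ supported on }\{1,\dots,a\}.
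\end{equation}
Then $\Lambda_q\ge\|K\|$. If $K$ is positive semidefinite, this also holds for the restricted supremum of Theorem~\ref{thm:blocks}(d).
\end{lemma}

\begin{proof}
Take $c_a=\varepsilon^{2a}$. We claim that $\limsup_{\varepsilon\to0}\cN(K,c)\le1$. Consider any sequence $\varepsilon\to0$ and any corresponding nonzero vectors $m$. Along a subsequence, $u/\|u\|$ converges to a unit vector $z$. Let $a$ be the largest index with $z_a>0$. Then $\|u\|=O(u_a)=O(\varepsilon^a)$. For $b<a$ it follows that $m_b\le\|u\|/\varepsilon^b\to0$, and so $j(m_b)\to1$. Since $j(m_a)\ge\lambda_0$,
\[
\liminf\frac{\sum_bj(m_b)u_b^2}{\|u\|^2}\ge\sum_{b<a}z_b^2+\lambda_0z_a^2\ge z^\trans Kz=\lim\frac{u^\trans Ku}{\|u\|^2}.
\]
The left side is positive, so the claim follows.

For fixed $\varepsilon$ and any $\eta>0$, the matrix $K+\eta\sqrt c\sqrt c^{\,\trans}$ has positive entries and defines a profile. It is positive semidefinite if $K$ is. By \eqref{eq:lip}, its threshold tends to $\|K\|/\cN(K,c)$ as $\eta\to0$.
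\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
\emph{Part (a).} The bounds follow from \eqref{eq:lip}. For fixed $c$, the threshold is continuous along the segment from any $K$ to the constant profile $\sqrt c\sqrt c^{\,\trans}$, so it takes all intermediate values.

\emph{Upper bounds.} Rescale a profile so that $\cN(K,c)<1$, and put $M=K/\gamma$. Then $\|M\|<1$ by \eqref{eq:lip}. Let $u\ge0$ be nonzero and let $a$ maximize $u_a/\sqrt{c_a}$. Scale $u$ so that $m_a=m_*$. All $m_b$ then lie in $[0,m_*]$, and
\[
u^\trans Ku\le\sum_bj(m_b)u_b^2\le\gamma\Big(\sum_{b\ne a}u_b^2+\lambda_0u_a^2\Big).
\]
This is \eqref{eq:hyp}, so $\|K\|\le\gamma\ell_q$. Letting $\cN\uparrow1$ gives $\lit\le\gamma\ell_q$. If $K$ is positive semidefinite, then $1-\|M\|\ge\det(I-M)\ge(1-\lambda_0)^q$, which gives $\lit\le\gamma(1-(1-\lambda_0)^q)$. Now apply Lemma~\ref{lem:gamma}. Two-point priors are single-crossing by Appendix~\ref{app:two}.

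\emph{Lower bounds.} We build matrices $K_k$ of size $k$ and norm $\ell_k$ that satisfy \eqref{eq:nested}. Start from $K_1=(\lambda_0)$. Given $K_k$, let $v$ be a nonnegative unit top eigenvector, and set
\[
K_{k+1}=\begin{pmatrix}K_k&h\\h^\trans&0\end{pmatrix},\qquad h=\sqrt{\lambda_0(1-\ell_k)}\;v .
\]
The plane spanned by $(v,0)$ and the last basis vector is invariant, and the top eigenvalue there is $\ell_{k+1}$. On its orthogonal complement the eigenvalues are eigenvalues of $K_k$. So $\|K_{k+1}\|=\ell_{k+1}$. For $z=(z',z_{k+1})$,
\[
z^\trans K_{k+1}z\le\ell_k\|z'\|^2+2\sqrt{\lambda_0(1-\ell_k)}\,\|z'\|\,|z_{k+1}|\le\|z'\|^2+\lambda_0z_{k+1}^2,
\]
which is the new case of \eqref{eq:nested}. Lemma~\ref{lem:scales} gives $\Lambda_q\ge\ell_q$.

For (d), take $K=vv^\trans$ with $v_a=(\lambda_0(1-\lambda_0)^{a-1})^{1/2}$. Its norm is $1-(1-\lambda_0)^q$. Since $\sum_{b<a}v_b^2+v_a^2/\lambda_0=1$, condition \eqref{eq:nested} is the Cauchy--Schwarz inequality.
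\end{proof}

\section{Profiles with bounded contrast}

Both halves of Theorem~\ref{thm:contrast} use a Pareto random variable $T$, with $\mathbb P(T>t)=t^{-\alpha}$ for $t\ge1$. In the first half it selects a test vector. In the second it describes the noise levels.

\paragraph{\textbf{A random test vector}}
We follow the top eigenvector of $K$ on the noisier blocks, and use the overlap $m_*$ on the others. The variable $T$ decides where the cut is made.

\begin{proof}[Proof of Theorem~\ref{thm:contrast}(a)]
The condition $\omega_\alpha>0$ implies $\lambda_0<1$, so $m_*$ is defined. Let $v$ be the positive unit top eigenvector of $K$. Let $\theta_a$ be proportional to $v_a/\sqrt{c_a}$, with $\max_a\theta_a=1$. The eigenvalue equation reads $\|K\|\theta_a=\sum_bc_b\theta_b/\tilde\Delta_{ab}$, so $\theta_a\ge1/\kappa$ for all $a$.

Put $\xi=(1+\alpha)/\alpha$. Let $f(y)=1$ for $y\le1$ and $f(y)=\xi/y$ for $y>1$. Define
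\[
f_a=f(T\theta_a),\qquad m_a=\frac{m_*}{\xi}\,T\theta_af_a\in\Big[\frac{m_*}{\xi\kappa},\,m_*\Big].
\]
Then $u_a$ is proportional to $v_af_a$, and the quotient in \eqref{eq:N} equals $X/X'$, where
\[
X=\sum_{a,b}K_{ab}v_av_bf_af_b,\qquad X'=\sum_av_a^2\,j(m_a)f_a^2 .
\]
The event $T\theta_a>1$ has probability $\theta_a^\alpha$. Conditionally on it, $T\theta_a$ has the law of $T$.

\emph{The numerator.} Suppose $r=\theta_b/\theta_a\le1$. If $T\theta_a\le1$, then $f_af_b=1$. On the complementary event, the conditional mean of $f_af_b$ is
\[
\alpha\xi\int_1^{1/r}y^{-2-\alpha}dy+\frac{\alpha\xi^2}{r}\int_{1/r}^\infty y^{-3-\alpha}dy
=1-r^{1+\alpha}+\frac{(1+\alpha)^2}{\alpha(2+\alpha)}\,r^{1+\alpha}\ge1 .
\]
So $\E f_af_b\ge1$ for every pair. All the weights $K_{ab}v_av_b$ are nonnegative, and therefore $\E X\ge\|K\|$.

\emph{The denominator.} If $y=T\theta_a\le1$, Lemma~\ref{lem:scalar} gives $j(m_a)f_a^2\le1/(1-y/\xi)\le1+\alpha y$. If $y>1$, then $j(m_a)f_a^2=\lambda_0\xi^2/y^2$. We have $\E[T\theta_a\mathbf 1_{T\theta_a\le1}]\le\frac{\alpha}{1-\alpha}\theta_a^\alpha$ and $\E T^{-2}=\frac\alpha{2+\alpha}$, so
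\[
\E[j(m_a)f_a^2]\le1-\theta_a^\alpha+\frac{\alpha^2}{1-\alpha}\theta_a^\alpha+\frac{\lambda_0\alpha\xi^2}{2+\alpha}\theta_a^\alpha=1-\omega_\alpha\theta_a^\alpha .
\]
Hence $\E X'\le U:=1-\omega_\alpha\kappa^{-\alpha}$.

Some value of $T$ thus gives $X/X'\ge\|K\|/U$, which proves $\lit\le U$. If $\lambda_0\le1/3$, then $\omega_{1/3}\ge1-\frac{16}{21}-\frac16=\frac1{14}$.
\end{proof}

Inserting the same $m$ in \eqref{eq:BR} gives a bound on the free energy that does not depend on $q$:
\begin{equation}\label{eq:quant}
F(K,c)\ge\frac{\lambda_0}{4}\Big(\frac{m_*}{\xi\kappa}\Big)^2\Big(\frac{\|K\|}{U}-1\Big)\qquad\text{if }\|K\|\ge U .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
Let $\bm x'$ be a sample from the posterior and $\bm w=\bm x^\star\odot\bm x'$. The derivative \eqref{eq:immse} equals $\E[\bm w^\trans S'\bm w]/(4N^2)$. Integrating along a segment gives
\begin{equation}\label{eq:cont}
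|F_N(S)-F_N(\bar S)|\le B^4\|S-\bar S\|/(4N).
\end{equation}
The entries of $S=1/\bD^{(N)}$ are bounded above and below. Fix a small $\varepsilon>0$. By the weak regularity lemma \cite{FK}, \cite[Chapter 9]{Lovasz}, there is a partition of $[N]$ into a bounded number of parts, of equal size up to one, such that the matrix $\bar S$ of block averages satisfies $\|S-\bar S\|\le\varepsilon N$. (The lemma is usually stated for the cut norm. To convert, use $\|E\|^4\le\operatorname{tr}E^4\le4N^2\|E\|_\square\max|E_{ij}|^3$.) Averaging does not increase the contrast.

Every subsequence has a further subsequence along which the number of parts is constant and the block averages converge. The limit is a block profile of contrast at most $\kappa$ with $|\|K\|-\lambda|\le\varepsilon$. If $\lambda<\lambda_0$, its free energy is zero by \eqref{eq:lip}. If $\lambda>U$, then \eqref{eq:quant} bounds its free energy below by a positive constant independent of $\varepsilon$. Apply \eqref{eq:cont} and let $\varepsilon\to0$. In the second case, $\liminf F_N(S)>0$. In the first, $F_N(S)\to0$, and likewise $F_N(tS)\to0$ for $1<t<\lambda_0/\lambda$. We conclude by \eqref{eq:convex}.
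\end{proof}

\paragraph{\textbf{A matching profile for sparse priors}}
We need the following estimates, proved in Appendix~\ref{app:sparse}.

\begin{lemma}\label{lem:sparse}
For the sparse Rademacher prior, $\lambda_0$ is at most four times the entropy of $\mathbb P_0$, and $\lambda_0\sim2s_\rho$ as $\rho\to0$. Fix $\delta\in(0,1)$ and let $\alpha=(1-\delta/2)s_\rho$. If $\rho$ is small enough, then $\E R(tT)\le1$ for all $t\ge0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:contrast}(b)]
For the first inequality, take $\alpha=(1+\delta)s_\rho$ in part (a). As $\rho\to0$, we have $\omega_\alpha\to\delta/(1+\delta)>\delta/2$.

For the second, take $\alpha=(1-\delta/2)s_\rho$ and $\varepsilon\in(0,1/2]$. Put $L=\varepsilon^{-1/\alpha}$ and $\Theta=2D/(\varepsilon\lambda_0)\ge1$. Condition $T$ on the event $T\le L$, which has probability $1-\varepsilon$. Round it down to an integer power of $\sqrt{1+\varepsilon}$ and multiply by $\Theta$. The result takes finitely many values $\theta_1,\dots,\theta_n\in[\Theta,\Theta L]$, with probabilities $w_1,\dots,w_n>0$. Since $\Phi$ is increasing, the rounding multiplies $R$ by at most $1+\varepsilon$. Since $R\ge0$, Lemmas~\ref{lem:sparse} and~\ref{lem:scalar} give
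\[
\bar R(t):=\sum_{a=1}^nw_aR(t\theta_a)\le\min\Big\{\frac{1+\varepsilon}{1-\varepsilon},\,\frac2{t\Theta}\Big\}.
\]
If $t\le\varepsilon/D$, then $j(t)\ge1-\varepsilon$. If $\varepsilon/D<t\le1$, then $\bar R(t)\le\lambda_0\le j(t)$. Hence
\begin{equation}\label{eq:Rj}
\bar R(t)\le\frac{1+\varepsilon}{(1-\varepsilon)^2}\,j(t)\qquad\text{for all }t\in[0,1].
\end{equation}

We now couple one large block, labelled $0$, to $n$ small ones. Set $c_0=1$, and for $a\ge1$ set $c_a=w_a/\theta_a^2$ and $K_{0a}=K_{a0}=\sqrt{w_a}$. All other entries of $K$ are zero, so $\|K\|=1$. The inequality $2sm\le\Gamma(m)+\Phi(s)$ gives
\[
u^\trans Ku=\sum_{a\ge1}2c_a(m_0\theta_a)m_a\le\sum_{a\ge1}c_a\Gamma(m_a)+m_0^2\bar R(m_0).
\]
By \eqref{eq:Rj}, $\cN(K,c)\le(1+\varepsilon)/(1-\varepsilon)^2$.

To make all variances finite, add $\eta\sqrt c\sqrt c^{\,\trans}$ to $K$, with $\eta=\varepsilon\lambda_0/2$. The norm does not decrease. Since $\sum_ac_a\le2$, the value of $\cN$ grows by at most $\varepsilon$, by \eqref{eq:lip}. The resulting profile has
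\[
\lit\ge\frac{(1-\varepsilon)^2}{1+2\varepsilon}\ge1-4\varepsilon .
\]
Up to a common factor, its inverse variances are $\eta$ and $\eta+\theta_a$. Its contrast is therefore at most $1+\Theta L/\eta\le C_\rho\,\varepsilon^{-1/\alpha'}$, where $C_\rho=5D/\lambda_0^2$ and $\alpha'=\alpha/(1+2\alpha)$.

Given $\kappa$, choose $\varepsilon=(C_\rho/\kappa)^{\alpha'}$. Then $1-\bar\Lambda(\kappa)\le4\varepsilon$, an inequality which is trivial if $\varepsilon>1/2$. Since $D=2\rho^{-2}$, the constant $C_\rho$ is at most polynomial in $1/\rho$. So for small $\rho$ we have $C_\rho^{\alpha'}\le5/4$ and $\alpha'\ge(1-\delta)s_\rho$, which finishes the proof.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:close}}

Write $R_\rho$ for the function $R$ of the sparse Rademacher prior of density $\rho\in(0,1]$. It is jointly continuous in $\rho$ and $s>0$, so the set
\[
\mathcal G=\{\rho:\lambda_0<1\}=\{\rho:\sup R_\rho>1\}
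\]
is open in $(0,1]$. It contains all small $\rho$ by Lemma~\ref{lem:sparse}. It does not contain $\rho=1$, where $M_2\le1$ and hence $\psi'\le1$. Therefore $\rho_c=\sup\mathcal G$ is not in $\mathcal G$, and $R_{\rho_c}\le1$.

By \eqref{eq:der}, $\psi''$ is jointly continuous in $\rho$ and $s\ge0$, and equals $-2$ at $s=0$. So there is $s_1\in(0,2)$ such that $R_\rho<1$ on $(0,s_1]$ for all $\rho$ near $\rho_c$. We also have $R_\rho<1$ on $(2,\infty)$.

The function $R_{\rho_c}$ is real analytic on $(0,\infty)$. Indeed, by \eqref{eq:KL}, $\Phi(s)/4$ is the integral in $y$ of $\log(1-\rho+\rho e^{-s/(2\rho)}\cosh(y/\sqrt\rho))$ against the density of $sx+\sqrt sZ$. Both factors are holomorphic in $s$ on a small disc around any positive point, with a radius independent of $y$, and their product has uniform Gaussian decay in $y$.

Hence the set $\{s>0:R_{\rho_c}(s)=1\}\subset[s_1,2]$ is finite. Choose $\theta>1$ that is not a ratio of two of its elements. Then $R_{\rho_c}(t)+R_{\rho_c}(\theta t)<2$ on the compact interval $[s_1/\theta,2]$. The same holds for every $\rho\in\mathcal G$ close enough to $\rho_c$, and we fix such a $\rho$. Outside this interval both terms are at most one. Thus
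\[
R_\rho(t)+R_\rho(\theta t)\le2\qquad\text{for all }t\ge0 .
\]

Let $(\theta_1,\theta_2)=(1,\theta)$, $c_a=1/(2\theta_a^2)$, and $K_{ab}=1/2$ for all $a,b\in\{1,2\}$. Then $\|K\|=1$ and $u^\trans Ku=t^2$, where $t=\sum_ac_a\theta_am_a$. We get
\[
2t^2=\sum_a2c_a(t\theta_a)m_a\le\sum_ac_a\Gamma(m_a)+\frac{t^2}2\big(R_\rho(t)+R_\rho(\theta t)\big)\le\sum_ac_a\Gamma(m_a)+t^2 .
\]
So $\cN(K,c)\le1$, and $\lit=1$ by Lemma~\ref{lem:var}. \qed

\section{Two-point priors are single-crossing}\label{app:two}

The fixed points of multiples of $\psi$ for two-point priors were studied numerically in \cite[Conjecture 6]{CLM}. We show that $\psi'''(s)<0$ whenever $s>0$ and $\psi''(s)=0$. The bounded increasing function $\psi$ is then either concave, or convex and then concave. Since $\psi(0)=0$ and $\psi'(0)=1$, the prior is single-crossing in both cases.

Let $d$ be the distance between the atoms. Let $p$ and $\pi$ be the prior and posterior probabilities of the upper atom, and put $W=\pi(1-\pi)$. Then $M_2=d^2W$, $M_3^2=d^6W^2(1-4W)$ and $M_4=d^4W(1-3W)$. So \eqref{eq:der} becomes
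\[
\psi''=d^6\,\E[W^2-6W^3],\qquad\psi'''=d^8\,\E[W^2-24W^3+90W^4].
\]
Let $\nu$ denote expectation after reweighting by $W^2/\E W^2$. We must show that $\nu(W)=1/6$ implies $\nu(W^2)<1/30$.

Put $y=\frac12\log\frac\pi{1-\pi}$, $y_0=\frac12\log\frac p{1-p}$ and $\tau=d^2s/4$. Then $W=1/(4\cosh^2y)$. The law of $y$ is a mixture of two Gaussians with means $y_0\pm\tau$, variance $\tau$, and weights proportional to $e^{\pm y_0}$. Its density is therefore proportional to $\cosh(y)e^{-(y-y_0)^2/(2\tau)}$. Let $\nu_0$ be the probability measure $\cosh^{-2}(y)\,dy$ on $(0,\infty)$. Under $\nu$, the variable $|y|$ has the following density with respect to $\nu_0$:
\[
r(y)=C\,\frac{\cosh(\zeta y)}{\cosh y}\,e^{-y^2/(2\tau)},\qquad\zeta=|y_0|/\tau .
\]
Under $\nu_0$, $\tanh y$ is uniform on $(0,1)$. This gives $\nu_0(W)=1/6$ and $\nu_0(W^2)=1/30$.

Next,
\[
\frac{(\log r)'(y)}{y}=\int_1^\zeta\Big(\frac{\tanh(ty)}{y}+\frac{t}{\cosh^2(ty)}\Big)dt-\frac1\tau .
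\]
The right side is negative if $\zeta\le1$, and strictly decreasing in $y$ if $\zeta>1$. Also $r(y)\to0$ as $y\to\infty$. So $r$ is strictly decreasing, or strictly increasing and then strictly decreasing. As $\nu_0(r)=1$, the set $\{r>1\}$ is a nonempty bounded interval. Let $W_1$ and $W_2$ be the values of $W$ at its endpoints. Since $W$ is strictly monotone on $[0,\infty)$,
\[
(W-W_1)(W-W_2)(r-1)\le0,
\]
with strict inequality inside the interval. Integrate against $\nu_0$. When $\nu(W)=\nu_0(W)$, the constant and linear terms cancel, and we are left with $\nu(W^2)<\nu_0(W^2)=1/30$. \qed

\section{Proof of Lemma~\ref{lem:sparse}}\label{app:sparse}

Let $H$ be the entropy of the prior, so that $H\sim s_\rho/2$. By \eqref{eq:KL}, $\Phi(s)\ge2s-4H$, and hence $\lambda_0\le\Gamma(1)\le4H$.

We use two upper bounds on $R$. The relative entropy in \eqref{eq:KL} is at most the $\chi^2$ divergence, which is $\rho^2(\cosh(s/\rho)-1)\le\frac12s^2e^{s/\rho}$. Hence
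\begin{equation}\label{eq:small}
R(s)\le2\rho^{-1/2}\qquad\text{for }s\le s_\rho/4 .
\end{equation}
Next, with $\sigma=\sqrt{s/\rho}$, the likelihood ratio of the scalar channel at the output $y$ is $1-\rho+\rho e^{-\sigma^2/2}\cosh(\sigma y)$. Given $x=0$, its logarithm has nonpositive mean by Jensen's inequality. Given $x\ne0$, we have $|y|\le\sigma+|Z|$, so its logarithm is at most $\log2+(\sigma^2/2-\log(1/\rho))_++\sigma|Z|$. This gives
\begin{equation}\label{eq:large}
R(s)\le\frac{2(s-s_\rho)_+}{s^2}+\frac{4\rho+4\sqrt{\rho s}}{s^2}.
\end{equation}
The first term has maximum $1/(2s_\rho)$, and its integral against $ds/s$ is $1/s_\rho$. On $[s_\rho/4,\infty)$, both the maximum of the second term and its integral against $ds/s$ are $o(1/s_\rho)$, because $\rho/s_\rho\to0$. Together with \eqref{eq:small}, this yields $\sup R\le(1+o(1))/(2s_\rho)$. Thus $\lambda_0\sim2s_\rho$.

For the last claim, let $t>0$ and write
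\[
\E R(tT)-1=\alpha t^\alpha\int_t^\infty(R(s)-1)\,s^{-1-\alpha}ds .
\]
Since $R(s)\le2/s$, this is nonpositive for $t\ge2$. For $t<2$, the integral is at most
\begin{equation}\label{eq:balance}
\int_0^2(R(s)-1)_+\,s^{-1-\alpha}ds-\int_2^\infty\Big(1-\frac2s\Big)s^{-1-\alpha}ds .
\end{equation}
The second integral equals $2^{-\alpha}/(\alpha(1+\alpha))=(1+o(1))/\alpha$. We split the first into three parts. On $[0,\rho^2]$, the bound $R-1\le2\rho^{-2}s$ of Lemma~\ref{lem:scalar} gives a contribution $O(1)$. For $s\ge\rho^2$ we have $s^{-\alpha}\le1+o(1)$. So $[\rho^2,s_\rho/4]$ contributes $O(\rho^{-1/2}\log(1/\rho))$ by \eqref{eq:small}, and $[s_\rho/4,2]$ contributes at most $(1+o(1))/s_\rho$ by \eqref{eq:large}. The first integral is thus at most $(1+o(1))/s_\rho$. As $\alpha=(1-\delta/2)s_\rho$, the expression \eqref{eq:balance} is negative for small $\rho$. \qed

\begin{thebibliography}{99}

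\bibitem{BCSvH} A.~S. Bandeira, G.~Cipolloni, D.~Schr\"oder and R.~van Handel. Matrix concentration inequalities and free probability II. Two-sided bounds and applications. Preprint, 2024.

\bibitem{BMVVX} J.~Banks, C.~Moore, R.~Vershynin, N.~Verzelen and J.~Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Trans. Inform. Theory} 64, 2018.

\bibitem{BDMKZ} J.~Barbier, M.~Dia, N.~Macris, F.~Krzakala and L.~Zdeborov\'a. Rank-one matrix estimation: analysis of algorithmic and information theoretic limits by the spatial coupling method. arXiv:1812.02537.

\bibitem{BMR} J.~Barbier, N.~Macris and C.~Rush. All-or-nothing statistical and computational phase transitions in sparse spiked matrix estimation. arXiv:2006.07971.

\bibitem{BR} J.~K. Behne and G.~Reeves. Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. \emph{AISTATS}, 2022. arXiv:2106.11950.

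\bibitem{CLM} F.~Caltagirone, M.~Lelarge and L.~Miolane. Recovering asymmetric communities in the stochastic block model. arXiv:1610.03680.

\bibitem{DK} D.~De and D.~Kunisky. Computational and statistical lower bounds for low-rank estimation under general inhomogeneous noise. arXiv:2510.08541.

\bibitem{FK} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica} 19, 1999.

\bibitem{GKKZ} A.~Guionnet, J.~Ko, F.~Krzakala and L.~Zdeborov\'a. Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918.

\bibitem{GWSV} D.~Guo, Y.~Wu, S.~Shamai and S.~Verd\'u. Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inform. Theory} 57, 2011. arXiv:1004.3332.

\bibitem{LM} M.~Lelarge and L.~Miolane. Fundamental limits of symmetric low-rank matrix estimation. \emph{Probab. Theory Related Fields} 173, 2019.

\bibitem{Lovasz} L.~Lov\'asz. \emph{Large Networks and Graph Limits}. American Mathematical Society, 2012.

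\bibitem{LMSS} M.~Luby, M.~Mitzenmacher, A.~Shokrollahi and D.~Spielman. Efficient erasure correcting codes. \emph{IEEE Trans. Inform. Theory} 47, 2001.

\bibitem{MKK} P.~Mergny, J.~Ko and F.~Krzakala. Spectral phase transition and optimal PCA in block-structured spiked models. arXiv:2403.03695.

\bibitem{PKK} A.~Pak, J.~Ko and F.~Krzakala. Optimal algorithms for the inhomogeneous spiked Wigner model. arXiv:2302.06665.

\bibitem{Reeves} G.~Reeves. Information-theoretic limits for the matrix tensor product. \emph{IEEE J. Sel. Areas Inform. Theory} 1, 2020.

\bibitem{VTB} R.~Venkataramanan, S.~Tatikonda and A.~Barron. Sparse regression codes. arXiv:1911.00771.

\end{thebibliography}

\end{document}
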